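\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Asymptotically Optimal Deterministic Strategies\\ for Multi-Target Ray Searching with Multiple Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem in which $m$ unit-speed robots, which communicate instantly, start at the origin of a star of $n$ rays and must locate $k$ targets. Each ray hides at most one target, at an unknown distance of at least 1. The search time is compared to the makespan of the best solution that knows where the targets are. Optimal strategies were known for a single target, and for a single robot when $k<n$. The general problem was posed by Angelopoulos and L\'opez-Ortiz~\cite{AL}.

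We prove that the optimal deterministic competitive ratio is
\[
2e\rho+1-e+\frac{2(\min\{k,m\}-1)}{m}+O\Big(\frac{1}{1+\rho}\Big),\qquad\text{where }\rho=\frac{n-k+1}{m},
\]
uniformly in $n$, $m$ and $k$. The ratio is thus determined within an additive constant for all parameters, and the error vanishes as $\rho$ grows. The lower bound applies to arbitrary adaptive trajectories. We also give a strategy that is within an additive constant of optimal without knowing $k$. For $m\geq2$ and large $n/m$ we show that such a loss is unavoidable, in contrast to the case of one robot.
\bigskip

\noindent{\bf Keywords}: Ray searching; multi-target search; parallel search; competitive ratio; makespan; interleaved execution of heuristics.
\end{abstract}

\section{Introduction}

A system that runs several heuristics on a few processors must divide its time without knowing which of them will terminate, or when. Often one answer is not enough: the system may need several independent evaluations, or several candidate solutions, before it can act. {\em Ray searching} is a standard abstraction of such decisions. Each heuristic is a ray, and its unknown running time is the distance of a target on that ray. A processor is a robot, which pays for changing rays by walking back to the origin.

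More precisely, we are given $n$ concurrent rays, each with at most one target, and $m$ robots that must locate any $k$ targets. With knowledge of the distances this is a makespan problem: one chooses $k$ targets and distributes them among the robots. The {\em competitive ratio} of a strategy is the worst-case ratio of its search time to this optimal makespan. We denote by $R(n,m,k)$ the infimum of the competitive ratios of deterministic strategies. The known values are expressed by the function
\begin{equation}
\mu(\rho)=\min_{r>1}\frac{r^\rho}{r-1}=\frac{\rho^\rho}{(\rho-1)^{\rho-1}},\qquad \rho>1.
\label{eq:mu}
\end{equation}

\paragraph*{Related work} \
Gal~\cite{Gal} showed that $R(n,1,1)=1+2\mu(n)$ for $n\geq2$. For one target and $m<n$ robots, L\'opez-Ortiz and Schuierer~\cite{LS} obtained the ratio $1+2\mu(n/m)$. Kupavskii and Welzl~\cite{KW} gave a proof of this lower bound that extends to faulty robots. Kao {\em et al.}~\cite{KMSY} studied several robots under the total distance traversed. Bernstein {\em et al.}~\cite{BFZ} related parallel search to the scheduling of contract algorithms.

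For one robot and $k<n$ targets, Angelopoulos {\em et al.}~\cite{ALP} proved that
\begin{equation}
R(n,1,k)=R(n-k+1,1,1).
\label{eq:single}
\end{equation}
Angelopoulos and Panagiotou~\cite{AP} extended this to weighted targets. They also showed that a single strategy attains~\eqref{eq:single} for all $k<n$ simultaneously. A weaker benchmark, which knows the distances but not their rays, is studied in~\cite{Kir,MOP}.

The problem with both several robots and several targets was raised in the conclusion of~\cite{AL}, as the search counterpart of interruptible multiproblem solving. We are not aware of earlier work that treats it.

\paragraph*{Contribution} \
We determine $R(n,m,k)$ up to an additive error $O(1/(1+\rho))$, where $\rho=(n-k+1)/m$ (Theorem~\ref{thm:main}). The result can be written as
\[
R(n,m,k)=R(n-k+1,m,1)+\frac{2(\min\{k,m\}-1)}{m}+O\Big(\frac1{1+\rho}\Big).
\]
In particular, for any fixed $m,k\geq2$, the analogue of~\eqref{eq:single} fails for large $n$. The reason is that the offline solution can reach $m$ targets in parallel. A discovery may then delay the search without increasing the optimal cost. Up to the error term, and with $n-k$ held fixed, each additional target costs $2/m$ until there are $m$ targets, and further targets cost nothing.

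In Section~\ref{sec:oblivious} we give a strategy that does not know $k$ and has ratio at most $2e(n-k)/m+31$ for every $k$. Its guarantee holds for every set of targets, so it also applies to weighted search. In Section~\ref{sec:optimal} we present the strategy that attains the sharp bound. It differs from the usual exponential strategies: the robots move almost in lockstep, search to slightly unequal depths, and abandon their trips together when enough targets have been found.

Section~\ref{sec:lower} contains the matching lower bound. Here we cannot assume that robots make full-speed round trips, since a robot that lingers near the origin can respond sooner to the discoveries of others. We show that this gains only $O(1/\rho)$. The same method shows that for $m\geq2$ and large $n/m$, every deterministic strategy that does not know $k$ exceeds the optimal ratio by at least $0.4$ for some $k$.

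\section{Problem formulation and the main result}
\label{sec:defs}

An instance assigns to each ray $r$ a distance $d_r\in[1,\infty]$, where $d_r=\infty$ means that the ray has no target. At least $k$ distances are finite. The robots start at the origin and move with speed at most 1. A target is found when a robot reaches it, and all robots learn of this immediately. A strategy is deterministic: the trajectories up to time $t$ depend only on the discoveries made before $t$. Robots may wait or turn anywhere. The {\em depth} of a point is its distance from the origin.

We identify a target with its ray. For a nonempty set $S$ of targets, let $d(S)=\sum_{r\in S}d_r$ and $\Delta(S)=\max_{r\in S}d_r$. One robot needs time $2d(S)-\Delta(S)$ to visit $S$. Let $\OPT(S)$ be the least time in which $m$ robots can visit $S$, and let $\OPT_k=\min_{|S|=k}\OPT(S)$. Then
\begin{equation}
\OPT(S)\geq\max\{\Delta(S),\,d(S)/m\}.
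\label{eq:opt}
\end{equation}
The competitive ratio for $k$ targets is the supremum, over all instances, of the time at which $k$ targets have been found, divided by $\OPT_k$. A strategy is {\em oblivious} if its moves do not depend on $k$.

Throughout the paper we write
\[
s=n-k+1,\qquad \rho=\frac sm,\qquad f=\min\{k,m\}-1,\qquad \varphi=\frac fm .
\]
The function $\mu$ is continuous and increasing, and for $\rho\geq2$,
\begin{equation}
e(\rho-1)\leq\mu(\rho)\leq e\rho,\qquad 2\mu(\rho)=2e\rho-e+O(1/\rho).
\label{eq:mu.est}
\end{equation}
Constants in $O(\cdot)$ are absolute unless stated otherwise.

\begin{theorem}
\label{thm:main}
For all $m\geq1$ and $1\leq k\leq n$,
\[
R(n,m,k)=2e\rho+1-e+2\varphi+O\Big(\frac1{1+\rho}\Big).
\]
\end{theorem}

For $\rho$ above an absolute constant, this follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below and from~\eqref{eq:mu.est}. For smaller $\rho$ it suffices that $1\leq R(n,m,k)\leq2e\rho+31$, which follows from Theorem~\ref{thm:oblivious}.

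\section{A near-optimal oblivious strategy}
\label{sec:oblivious}

We combine a variant of the depth rule of~\cite{AP} with list scheduling~\cite{Graham}. As in the parallel kill-and-restart strategy of~\cite{JSSW}, searches are no longer cut off once only $m$ rays remain.

If $n\leq m$, we send one robot along each ray. Otherwise, the strategy maintains a depth $x$, initially 1, and the number $w$ of {\em active} rays, initially $n$. It also keeps a first-in first-out queue, which initially holds all rays. A robot at the origin removes the first ray from the queue and makes a {\em trip} on it. It advances until it finds the target or reaches the value that $x$ had at its departure, and then returns. The depth it reaches is the {\em length} of the trip. When it is back at the origin:
\begin{itemize}
\item if it found the target (the trip {\em succeeds}), the ray is {\em retired} and $w$ decreases by 1;
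\item otherwise (the trip {\em fails}), the ray joins the back of the queue and $x$ is multiplied by $1+1/w$.
\end{itemize}
The robot then departs again at once. Simultaneous returns are handled one by one, in order of departure. Once $w$ has dropped to $m$, new trips have no depth limit, and a robot that finds the queue empty stops. The {\em bounded period} ends with the departure of the first trip without a limit.

\begin{lemma}
\label{lem:queue}
The following hold during the bounded period.
\begin{enumerate}
\item If $w$ rays are active and $l\leq w$, the next $l$ returns multiply $x$ by at most $e^{l/w}$.
\item Suppose that $w$ rays are active at the start of the search, or at the departure of a failing trip on ray $r$. Then at most $w$ returns occur before the next departure on $r$.
\item We have $x\leq e\,d_r$ until the successful trip on $r$ departs, and $x\leq e^2d_r$ until $r$ is retired.
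\end{enumerate}
\end{lemma}
\begin{proof}
(1) Suppose that $a\geq1$ of the $l$ trips fail and $b$ succeed. The factor is at most $e^{a/(w-b)}$, and $a/(w-b)\leq(a+b)/w$ because $a+b\leq w$. If no trip fails, $x$ does not change.

(2) Since $x$ never decreases, a failing trip returns after all trips that departed before it. So any ray whose failing trip departs after the given moment joins the queue behind $r$. Hence the departures after that moment, up to and including the next one on $r$, are on distinct rays. Each return is followed by a departure, which proves the claim.

(3) At the moments considered in (2) we have $x\leq d_r$, so the first bound follows from (1) and (2). While the successful trip on $r$ is in progress, only trips that departed earlier can return with a failure. There are at most $m-1$ of them, and each multiplies $x$ by at most $1+1/m$.
\end{proof}

\begin{theorem}
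\label{thm:oblivious}
On every instance, and for every nonempty set $S$ of targets, this strategy finds all targets in $S$ by time
\[
\frac{2e(n-|S|)}{m}\,\Delta(S)+31\,\OPT(S).
\]
In particular, for every $k$ its competitive ratio is at most $2e(n-k)/m+31$.
\end{theorem}
\begin{proof}
We may assume that $n>m$. Write $\Delta=\Delta(S)$, and let $r^*$ be the target of $S$ that is found last. Let $t^*$ be the departure time of the successful trip on $r^*$ or the end of the bounded period, whichever comes first. Then $r^*$ is found by time $t^*+3\Delta$. Indeed, after the bounded period each active ray has its own robot, and a failing trip in progress on $r^*$ ends within time $2\Delta$.

Call the departure of the last failing trip on $r^*$ the {\em reference moment}; if there is no such trip, use the start of the search. Let $x_0\leq\Delta$ and $w_0$ be the values of $x$ and $w$ at that moment. Let $A$ be the set of rays retired by then, and for $r\in A$ let $y_r$ be the value of $x$ when $r$ was retired. Note that $d_r\leq y_r\leq\Delta$.

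No robot is idle before $t^*$. Hence $mt^*/2$ is at most the total length of three groups of trips.

First, consider the trips that return before the reference moment. The length of a failing trip is at most $w$ times the increase of $x$ that it causes. Charge this increase to each active ray. Including the successful trips, the total length is at most $w_0x_0+\sum_{r\in A}(y_r+d_r)$.

Second, by Lemma~\ref{lem:queue}, the trips that return between the reference moment and $t^*$ have total length at most $x_0\sum_{l=0}^{w_0-1}e^{l/w_0}\leq(e-1)w_0x_0$.

Third, at most $m-1$ earlier trips are in progress at $t^*$, each of length at most $e\Delta$. Therefore
\[
\frac{mt^*}{2}\leq e\,w_0x_0+\sum_{r\in A}(y_r+d_r)+me\Delta .
\]
We split the first two terms among the rays: $ex_0$ for each ray active at the reference moment, and $y_r+d_r$ for each $r\in A$. A ray outside $S$ contributes at most $e\Delta$. The same holds for the at most $m$ rays of $S$ whose successful trip is in progress at the reference moment. By Lemma~\ref{lem:queue}(3), any other ray $r\in S$ contributes at most $(e^2+1)d_r$. It follows that
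\[
t^*+3\Delta\leq\frac{2e(n-|S|)}{m}\Delta+2(e^2+1)\frac{d(S)}m+(4e+3)\Delta .
\]
The theorem follows from~\eqref{eq:opt}, since $2e^2+4e+5<31$.
\end{proof}

The theorem applies equally when targets have weights and a given total weight must be collected. One takes for $S$ the set visited by an optimal solution.

\section{An asymptotically optimal strategy}
\label{sec:optimal}

\begin{theorem}
\label{thm:upper}
There is an absolute constant $\rho_0$ such that, whenever $\rho\geq\rho_0$,
\[
R(n,m,k)\leq2e\rho+1-e+2\varphi+O(1/\rho).
\]
\end{theorem}

We first explain the idea for $k\leq m$ and $\OPT_k=d$. The search is certainly over once all $n=s+f$ rays have been searched to depth $d$. However, keeping a ray on an exponential timetable adds about $2e/m$ to the ratio. We therefore keep only about $s$ rays on the timetable. Searching $s$ rays to depth $d$ must reveal some target, and this is the signal to search the other $f$ rays immediately, which takes time about $2d$.

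If the robots work in rounds, the $f$ additional rays often fall in the same round as the $s$-th ray. They spill into the next round for only a fraction $f/m$ of the positions within a round. Using slightly unequal depths turns this into a worst-case delay of $2\varphi d$. The main difficulty is that a signal may be false, and the time spent on it must then be recovered.

Throughout this section, $\rho$ is larger than a suitable absolute constant and $d=\OPT_k$.

\subsection{Reduction to at most $m$ targets}

\begin{lemma}
\label{lem:reduction}
Without knowing $d$, the robots can find $k-f-1$ targets and be together at the origin at some time $T_0$ with $1\leq T_0\leq(2e\rho/3+36)\,d$.
\end{lemma}
\begin{proof}
If $k\leq m$, they wait until time 1. Otherwise they run the strategy of Section~\ref{sec:oblivious} until $k-m$ targets are found, and then return.

Let $S$ consist of the $k-m$ nearest targets, so that $\OPT(S)\leq d$. The $m+1$ farthest targets of an optimal solution lie at distance at least $\Delta(S)$, and two of them are visited by the same robot. Hence $\Delta(S)\leq d/3$. Since $n-|S|\leq m(\rho+1)$, Theorem~\ref{thm:oblivious} shows that $k-m$ targets are found by time $(2e(\rho+1)/3+31)d$.

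When this happens, fewer than $k-m$ rays have been retired. So the bounded period has not ended, and some ray of $S$ is active. By Lemma~\ref{lem:queue}(3), every robot is within distance $e^2d/3$ of the origin. Finally, $2e/3+31+e^2/3<36$.
\end{proof}

We discard the rays of these $k-f-1$ targets and forget all other progress. There remain $s+f$ rays, on which $f+1$ targets must be found. At least $f+1$ of these rays have a target within distance $d$. From now on, ``found'' and ``searched'' refer only to what happens after $T_0$. A remaining ray is {\em open} if no target has been found on it.

\subsection{Description of the strategy}

The search proceeds in {\em rounds}. In a round each robot goes to a prescribed depth on some ray, even if it passes a target, and returns. It then starts its next round without waiting. The robots receive $m$ distinct rays, namely the open rays that have been searched to the smallest depths. The {\em start time} $T$ of a round is the average of its $m$ departure times. Its {\em span} is $\ln(T'/T)$, where $T'$ is the start time of the next round. Put $\eta=2/\rho^2$.

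Rounds are grouped into {\em epochs} $h=0,1,\ldots$ Let $F_h$ be the number of targets found before epoch $h$, and define
\[
w_h=s+f-F_h,\qquad B_h=\min\Big\{f-F_h,\ \Big\lfloor\frac m\rho+\frac{F_h}4\Big\rfloor\Big\},\qquad u_h=\frac1\rho-\frac{12h}{\rho^2}.
\]
Here $w_h$ is the number of open rays at the start of the epoch, and $B_h$ is the number of discoveries that the epoch tolerates. Set
\[
\alpha=\ln\Big(1+\frac{1+7/\rho}{e\rho}+4\eta\Big)=\frac1{e\rho}+O(\rho^{-2}).
\]
For $a=0,\ldots,m-1$, and suppressing the dependence on $h$, let
\[
P_a=\Big\lfloor\frac{a+s+B_h}{m}\Big\rfloor,\qquad Q_a=\Big\lfloor\frac{a+w_h}{m}\Big\rfloor,\qquad
\gamma_a=(u_h-\alpha)P_a+\alpha Q_a,\qquad Z=\frac1m\sum_{a=0}^{m-1}e^{\gamma_a}.
\]
Since $0\leq w_h-s-B_h<m$, we have $P_a\leq Q_a\leq P_a+1$. Epoch $h$ proceeds as follows.

\begin{enumerate}
\item It repeats {\em regular} rounds. In a regular round with start time $T$ the planned depths are
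\begin{equation}
x_a=\frac{e^{\gamma_a}}{Z}\cdot\frac{(e^{u_h}-1)\,T}{2},\qquad a=0,\ldots,m-1.
\label{eq:depths}
\end{equation}
Robots that depart later receive smaller indices $a$. If the round is carried out as planned, its span is $u_h$.
\item Each regular round has a {\em check} at time $(1+\eta)T+z$, where
\[
z=\frac{(1+7/\rho)\,T}{2e\rho}.
\]
If more than $F_h+B_h$ targets have been found by then, the round is {\em aborted}: every robot turns at depth $z+2\eta T$. An aborted round has span $\alpha$.
\item An aborted round is followed by six {\em recovery} rounds, and then the epoch ends. In a recovery round with start time $T$, all robots go to depth $T/(3\rho)$. Its span is at most $2/(3\rho)$.
\end{enumerate}
The recovery rounds compensate for an aborted round in the short term. The decrease of $u_h$ compensates for it in the long term.

\begin{lemma}
\label{lem:welldefined}
As long as at most $f$ targets have been found, the following hold.
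\begin{enumerate}
\item $F_h\geq\frac{4m}{\rho}\big((5/4)^h-1\big)$. Consequently $h=O(\log\rho)$ and $\frac{11}{12\rho}\leq u_h\leq\frac1\rho$.
\item The departure times in a round with start time $T$ differ by at most $\eta T$, and the strategy is well defined.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If epoch $h+1$ is reached, then $f\geq F_{h+1}\geq F_h+B_h+1$. So $B_h$ equals the second term of its minimum, and $F_{h+1}\geq\frac54F_h+m/\rho$. This gives the bound on $F_h$. The rest follows from $F_h<m$.

(2) The sequence $\gamma_a$ is nondecreasing, with $\gamma_{m-1}-\gamma_0\leq u_h$. Since $e^{\gamma_0}\leq Z$, the planned durations $2x_a$ differ by at most $(e^{u_h}-1)^2T\leq\eta T$. They are ordered oppositely to the departure times. So if the departure times differ by at most $\eta T$, then so do the return times. In aborted and recovery rounds all durations are equal. The first claim follows by induction.

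At a check, every robot is therefore at a depth between $z$ and $z+2\eta T$. It is still moving outward, because $z+2\eta T<x_0$. Every trip is much deeper than $\eta T$, so all robots have turned before the first one departs for the next round. Thus the next departure times and the searched depths are known in time. Finally, at least $s\geq m$ rays are open.
\end{proof}

\subsection{Analysis}

Let $G=2e\rho-e+2\varphi+C/\rho$, where the absolute constant $C$ is chosen at the end. For large $\rho$ we have $2e\rho-3\leq G\leq2e\rho$. Suppose, for a contradiction, that at most $f$ targets have been found by time
\[
t_1=(1+\eta)Gd+(1+7/\rho)d=(G+1+O(1/\rho))\,d.
\]
Call a round {\em timely} if its start time is at most $Gd$. In a timely round the check, if there is one, takes place by time $t_1$. Moreover, every robot of that round that reaches depth $d$ does so by time $t_1$.

By Lemma~\ref{lem:reduction}, the very first round is timely and has $x_0\leq(e/3+O(1/\rho))d<d$. Consider the {\em last} timely regular round, aborted or not, with $x_0<d$. Call it round 0, and number the later timely rounds $1,\ldots,L$. Let $h$ be the epoch of round 0, and write $F,w,B,u$ for $F_h,w_h,B_h,u_h$. Let $a$ be the largest index with $x_a<d$ in round 0. The quantities $P_a,Q_a,\gamma_a,Z$ below refer to epoch $h$.

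Among rounds $0,\ldots,L$, the following are called {\em productive}: the regular rounds that are not aborted, the aborted rounds with $z\geq d$, and the recovery rounds of depth at least $d$. In every productive round other than round 0, all robots reach depth $d$. Round 0 has $z<x_0<d$, so it is productive only if it is not aborted.

Let $U$ be the current number of open rays that have not been searched to depth $d$. At any time, at least $f+1-U$ targets have been found.

\begin{lemma}
\label{lem:productive}
Consider the $p$-th productive round. Once all its robots that go to depth at least $d$ have reached depth $d$, we have $U\leq\max\{0,w+a+1-pm\}$. Consequently, there are at most $Q_a$ productive rounds.
\end{lemma}
\begin{proof}
At the start of round 0 we have $U\leq w$, and $U$ never increases. By the rule for allocating rays, a round in which all robots reach depth $d$ reduces $U$ by $\min\{U,m\}$.

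It remains to consider round 0, if it is productive. If $U\geq m$ at its start, it reduces $U$ by at least $m-1-a$. Otherwise $U<m\leq w+a+1-m$ already. This proves the bound. For $p=Q_a+1$ it would give $U=0$, so that $f+1$ targets would be found by time $t_1$.
\end{proof}

\begin{lemma}
\label{lem:span}
The total span of rounds $0,\ldots,L$ is at most $\gamma_a$.
\end{lemma}
\begin{proof}
{\em Case 1: none of these rounds is aborted.} Then all are productive and have span $u$, and $L+1\leq Q_a\leq P_a+1$. Suppose that $L+1=P_a+1$. Round $L$ is the last timely round, so its start time exceeds $Gde^{-u}$. Its value of $z$ therefore satisfies
\[
z\geq\Big(1+\frac7\rho\Big)\Big(1-\frac3{2e\rho}\Big)e^{-1/\rho}d\geq d .
\]
By Lemma~\ref{lem:productive}, at its check we have $U\leq w-s-B=f-F-B$. So more than $F+B$ targets have been found, and the round is aborted, a contradiction. Hence the total span is at most $P_au\leq\gamma_a$.

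{\em Case 2: some round is aborted.} Let $\ell_i$ be the span of round $i$ and $h_i$ its epoch. Let $\pi_i=1$ if the round is productive and $\pi_i=0$ otherwise. Then
\begin{equation}
\sum_{i=0}^L\ell_i-u\sum_{i=0}^L\pi_i=\sum_{i=0}^L(\ell_i-u_{h_i}\pi_i)-\frac{12}{\rho^2}\sum_{i=0}^L(h_i-h)\pi_i .
\label{eq:charge}
\end{equation}
We distribute the right-hand side among the aborted rounds. In the first sum, regular rounds that are not aborted contribute zero. Each aborted round is charged its own term and the terms of its timely recovery rounds. From the second sum, it is charged $-12/\rho^2$ for each productive round in a later epoch.

Note that $\alpha\leq1/(2\rho)$, and that the term of a productive recovery round is at most $\frac{2}{3\rho}-\frac{11}{12\rho}=-\frac1{4\rho}$. Consider an aborted round with start time $T$, in epoch $h'$. There are three possibilities.
\begin{itemize}
\item $d\leq z$. The round and its timely recovery rounds are productive. Its charge is at most $\alpha-u_{h'}<0$.
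\item $z<d\leq T/(3\rho)$. All six recovery rounds start by time
\[
Te^{4/\rho}<\frac{2e\rho\,e^{4/\rho}}{1+7/\rho}\,d\leq Gd .
\]
So they are timely and productive, and the charge is at most $\frac1{2\rho}-\frac6{4\rho}=-\frac1\rho$.
\item $T/(3\rho)<d$. The rounds from this one to round $L$ have total span more than $\ln(G/(3\rho))>0.59$. Each has span at most $1/\rho$, and only $O(\log\rho)$ of them are aborted or recovery rounds. So later epochs contain at least $\rho/2$ productive rounds. The charge is at most $\frac1{2\rho}+\frac4\rho-\frac6\rho<-\frac1\rho$.
\end{itemize}
All charges are negative. The first aborted round lies in epoch $h$, so in each of the three cases its charge is at most $\alpha-u$. By~\eqref{eq:charge} and Lemma~\ref{lem:productive}, the total span is at most
\[
Q_au+\alpha-u=(u-\alpha)(Q_a-1)+\alpha Q_a\leq\gamma_a. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
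Let $T$ be the start time of round 0. The round after round $L$ is not timely, so Lemma~\ref{lem:span} gives $Gd<Te^{\gamma_a}$. Combining this with $d>x_a$ and~\eqref{eq:depths}, we obtain
\begin{equation}
G<\frac{2Z}{e^u-1}.
\label{eq:G}
\end{equation}
For an integer $N$, the average of $\lfloor(j+N)/m\rfloor$ over $j=0,\ldots,m-1$ is $N/m$. So the average of the $\gamma_j$ is
\[
\bar\gamma=u\rho+\frac{(u-\alpha)B+\alpha(f-F)}{m}.
\]
Since $|\gamma_j-\bar\gamma|\leq u\leq1/\rho$, it follows that
\[
Z=e^{\bar\gamma}\big(1+O(\rho^{-2})\big)\leq e^{u\rho}\Big(1+\frac{(e-1)B+f-F}{e\rho m}+O(\rho^{-2})\Big).
\]
Put $v=u\rho=1-12h/\rho$. The function $e^v/v$ has derivative zero at $v=1$, so
\[
\frac{2e^{u\rho}}{e^u-1}=2\rho\,\frac{e^v}{v}-e^v+O(1/\rho)=2e\rho-e+O\Big(\frac{(1+h)^2}{\rho}\Big).
\]
Also, $2(e-1)B\leq F+4m/\rho$. Substituting in~\eqref{eq:G} and using Lemma~\ref{lem:welldefined}(1), we get
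\begin{align*}
G&<2e\rho-e+2\varphi-\frac Fm+O\Big(\frac{(1+h)^2}\rho\Big)\\
&\leq2e\rho-e+2\varphi+\frac{O((1+h)^2)-4((5/4)^h-1)}{\rho}.
\end{align*}
The last numerator is bounded above by an absolute constant that depends on neither $h$ nor $C$. Choosing $C$ larger than this constant gives a contradiction. Hence the search ends by time $t_1$.
\end{proof}

\section{Lower bounds on the competitive ratio}
\label{sec:lower}

As in~\cite{KW}, we forget the labels of the rays and count how many times each depth is reached early enough. With one target, this count must be at least the number of rays. The new step is to show that with $k$ targets it must exceed $s$ by an amount that depends on the recent departures from the origin. We prove this in Section~\ref{subsec:cover} and apply it in the two subsections that follow.

Throughout this section $\rho\geq40$ and $\varepsilon=40/\rho$. We consider a number $G$ with $5\rho\leq G\leq2e\rho+2$, and a strategy whose competitive ratio for $k$ targets is less than $G+1-\varepsilon$. We write $\lambda=\ln\frac G{G-2}$.

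\subsection{A covering inequality}
\label{subsec:cover}

Place targets at distance 1 on $k-f-1$ fixed rays, and call the other $s+f$ rays {\em live}. The {\em reference run} is the run in which no target is ever found on a live ray. Up to any given time, it is the run on any instance whose live targets are far enough away.

For $d\geq1$, order the live rays by the time, possibly infinite, at which the reference run first visits them at depth $d$. Call the first $s-1$ rays {\em early} and the other $f+1$ {\em late}. Let $\tau(d)$ be the time for the $s$-th ray.

Let $I_d$ be the instance that has, besides the targets at distance 1, a target at distance $d$ on each late ray. It has exactly $k$ targets, and $\OPT_k\leq d+2k$ because $f+1\leq m$. The run on $I_d$ agrees with the reference run until time $\tau(d)$. Hence there is $d_0\geq1$ such that for every $d\geq d_0$,
\begin{equation}
\text{on $I_d$, all late targets are found during }[\tau(d),\,(G+1-\varepsilon)d].
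\label{eq:window}
\end{equation}

An {\em excursion} is a maximal time interval during which a robot is away from the origin. In the reference run, cut the time axis of each robot at the end of every excursion that reaches depth 1. The resulting intervals $[b,b')$ are {\em segments}, and $b'=\infty$ is allowed. The {\em depth} $x$ of a segment is the supremum of the robot's depth during it.

A segment contains at most one excursion that reaches depth 1. A bounded segment ends with such an excursion and satisfies $b'-b\geq2x\geq2$. In particular, only finitely many segments begin by any given time.

\begin{definition}
A segment $[b,b')$ of depth $x$ is {\em efficient} if it is bounded, $b'\leq Gx$, and $b'-b\leq2x+\varepsilon b/G$. Otherwise it is {\em wasteful}.
\end{definition}

For $t\geq t_0:=Gd_0$ we define three counts:
\begin{itemize}
\item $N(t)$ is the number of segments that begin by time $t$ and have depth at least $t/G$;
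\item $W(t)$ is the number of wasteful segments that contain $t$;
\item $c(t)$ is the number of efficient segments that begin in $(te^{-\lambda},t]$.
\end{itemize}
An efficient segment satisfies $b+2x\leq b'\leq Gx$, and hence
\begin{equation}
x\geq\frac b{G-2},\qquad b'\geq be^\lambda .
\label{eq:efficient}
\end{equation}
So every segment counted by $c(t)$ contains $t$ and is also counted by $N(t)$. In particular, $c(t)\leq m$.

\begin{lemma}
\label{lem:cover}
For all $t\geq t_0$, we have $N(t)+W(t)\geq s+\min\{c(t),f\}$.
\end{lemma}
\begin{proof}
Let $d=t/G$ and $\tau=\tau(d)$. The first visits at depth $d$ to the first $s$ live rays belong to $s$ distinct segments. These segments have depth at least $d$, and they begin by time $\tau-d$, which is at most $t$ by~\eqref{eq:window}.

If $\tau\leq(G-1)d$, they begin by time $(G-2)d=te^{-\lambda}$. They are then distinct from the segments counted by $c(t)$, so $N(t)\geq s+c(t)$.

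Now suppose that $\tau>(G-1)d$. The interval in~\eqref{eq:window} is shorter than $2d$. So on $I_d$ the late targets are found by $f+1$ distinct robots, which we call {\em finders}. Mark the $s-1$ segments that contain the first visits to the early rays at depth $d$.

For each finder, consider its segment $[b,b')$ that contains $t$ in the reference run, and let $x$ be its depth. If this segment is wasteful, it is counted by $W(t)$. If it is efficient, then $Gx\geq b'>t$, so it is counted by $N(t)$. We claim that in the latter case it is not marked. This gives $N(t)+W(t)\geq(s-1)+(f+1)$, as required.

Suppose that the segment is efficient and marked. In both runs, the finder is at depth $d$ on an early ray at some time $t'\leq\tau$. On $I_d$ it later reaches a late target, so it is at the origin at some time $t''$ with $t'<t''\leq(G-\varepsilon)d$. In the reference run it stays away from the origin from $t'$ until $b'>Gd$. The two runs thus differ at time $t''$, and so $t''>\tau$.

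Let $y$ be the depth of the finder at time $\tau$, which is the same in both runs. Then $y\leq t''-\tau\leq(G-\varepsilon)d-\tau$, and therefore
\[
y<(1-\varepsilon)d\qquad\text{and}\qquad b'-\tau>y+\varepsilon d .
\]
If the segment attains its depth $x$ by time $\tau$, then $\tau-b\geq2x-y$, so $b'-b>2x+\varepsilon d$. Otherwise the robot passes through the depths $0,d,y,x,0$ in this order, so $b'-b\geq2x+2(d-y)>2x+\varepsilon d$. Since $d\geq b/G$, both cases contradict efficiency.
\end{proof}

We will integrate Lemma~\ref{lem:cover} over $[t_0,T]$ with respect to $dt/t$, and let $T\to\infty$. All integrals below are of this form. Terms $O(1)$ in them may depend on the strategy and the parameters, but not on $T$.

The {\em span} $\ell$ of a segment is the measure, under $dt/t$, of its intersection with $[t_0,T]$. The segments of each robot partition the time axis, so
\begin{equation}
\sum_{\text{segments}}\ell=m\ln T+O(1).
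\label{eq:total}
\end{equation}
Call a segment {\em inner} if it is contained in $[t_0,T]$. A segment that contains $T$ contributes at most $2\ell$ to $\int(N+W)$. The other segments that are not inner contribute $O(1)$ in total. An inner segment has $\ell=\ln(b'/b)$, and its contribution to $\int N$ is at most
\[
g=\max\{0,\ln(Gx/b)\}.
\]

\begin{lemma}
\label{lem:gain}
An efficient inner segment has $g\leq\rho'\ell+\ln\frac{G}{2\mu(\rho')}$ for every $\rho'>1$. A wasteful inner segment has $g\leq(\rho-2)\ell$.
\end{lemma}
\begin{proof}
Let $y=e^\ell-1=(b'-b)/b$. For an efficient segment, $1<Gx/b\leq Gy/2$, and $y\leq e^{\rho'\ell}/\mu(\rho')$ by~\eqref{eq:mu}. This proves the first claim.

Consider a wasteful segment. If $b'>Gx$, then $g\leq\ell$. Otherwise $2x<b'-b-\varepsilon b/G$, so $Gx/b<(Gy-\varepsilon)/2$. It then suffices to show that
\[
Gy-\varepsilon\leq2(1+y)^{\rho-2}.
\]
If $y\leq2/\rho$, then by~\eqref{eq:mu} and~\eqref{eq:mu.est},
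\[
2(1+y)^{\rho-2}\geq2\mu(\rho-2)y\geq2e(\rho-3)y\geq Gy-(6e+2)y\geq Gy-\varepsilon .
\]
The function $(1+y)^{\rho-2}/y$ is increasing for $y\geq1/(\rho-3)$. So if $y\geq2/\rho$, then
\[
\frac{2(1+y)^{\rho-2}}y\geq\rho\Big(1+\frac2\rho\Big)^{\rho-2}\geq\rho\,e^{2(\rho-2)/(\rho+2)}\geq6\rho\geq G,
\]
where we used $\rho\geq40$.
\end{proof}

\subsection{A general lower bound}

\begin{theorem}
\label{thm:lower}
If $\rho\geq40$, then $R(n,m,k)\geq1+2\mu(\rho)+2\varphi-40/\rho$.
\end{theorem}
\begin{proof}
Suppose not. Then we can choose a strategy and a number $G$ as above, with $G<2\mu(\rho)+2\varphi$. By the weighted inequality of arithmetic and geometric means,
\[
Ge^{-\varphi\lambda}=G^{1-\varphi}(G-2)^\varphi\leq G-2\varphi<2\mu(\rho).
\]
Choose $\rho'\in(\rho-1,\rho)$ with $Ge^{-\varphi\lambda}\leq2\mu(\rho')$.

Since $c(t)\leq m$, we have $\min\{c(t),f\}\geq\varphi\,c(t)$. Lemma~\ref{lem:cover} therefore gives
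\[
\int(N+W-\varphi c)\geq s\ln T-O(1).
\]
We bound the left-hand side segment by segment. By~\eqref{eq:efficient}, an efficient inner segment contributes exactly $\lambda$ to $\int c$. By Lemma~\ref{lem:gain}, its contribution to the left-hand side is at most $g-\varphi\lambda\leq\rho'\ell$. A wasteful inner segment contributes at most $g+\ell\leq(\rho-1)\ell\leq\rho'\ell$. A segment that contains $T$ contributes at most $2\ell\leq\rho'\ell$.

By~\eqref{eq:total}, it follows that $s\ln T\leq m\rho'\ln T+O(1)$. This is impossible for large $T$, because $m\rho'<s$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Oblivious strategies}

\begin{theorem}
\label{thm:separation}
There is an absolute constant $\rho_1$ such that the following holds whenever $m\geq2$ and $n\geq\rho_1m$. Every oblivious strategy has competitive ratio at least $R(n,m,k)+0.4$ for $k=1$ or for $k=\lfloor m/2\rfloor+1$.
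\end{theorem}
\begin{proof}
Let $k=\lfloor m/2\rfloor+1$. Then $k\leq m$ and $\varphi\in[1/3,1/2]$, and all $n=s+f$ rays are live. Suppose that some oblivious strategy violates the claim, and set
\[
G=2e\rho-e+2\varphi+0.42,\qquad G_1=G+2(e-1)\varphi,\qquad\lambda_1=\ln\frac{G_1}G,\qquad\kappa=\frac{\lambda}{\lambda+\lambda_1}.
\]
By Theorem~\ref{thm:main}, for large $\rho$ its ratio is less than $G+1-\varepsilon$ for $k$ targets and less than $G_1+1$ for one target.

By the second bound, the reference run visits every ray at depth $t/G$ by time $(G_1+1)t/G$. So $n$ segments of depth at least $t/G$ begin by time $te^{\lambda_1}$. Among the segments that begin in $(t,te^{\lambda_1}]$, let $c_1(t)$ count the efficient ones, and let $W_1(t)$ count the wasteful ones of depth at least $t/G$. Then $N+W_1\geq s+f-c_1$. Together with Lemma~\ref{lem:cover}, this gives
\begin{equation}
N+W+W_1\geq s+M,\qquad\text{where } M=\max\{\min\{c,f\},\,f-c_1\}.
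\label{eq:both}
\end{equation}

We first bound $\int M$ from below. Let $\beta_1\leq\beta_2\leq\cdots$ be the times at which efficient segments begin. Put $\beta_l=0$ for $l\leq0$, and $\beta_l=\infty$ beyond the end of the sequence if it is finite. For each $t$, exactly $f$ indices $l$ satisfy $\beta_l\leq t<\beta_{l+f}$. Call such an index {\em good} at $t$ if $\beta_l>te^{-\lambda}$ or $\beta_{l+f}>te^{\lambda_1}$. The first condition holds for the largest $\min\{c,f\}$ of these indices, and the second for the largest $\max\{0,f-c_1\}$. So exactly $M(t)$ indices are good at $t$.

For fixed $l$, the times in $[\beta_l,\beta_{l+f})$ at which $l$ is not good form an interval of measure at most $\lambda_1$. If this interval is nonempty, it is preceded by good times of measure at least $\lambda$. Hence
\[
\int M\geq\kappa f\ln T-O(1).
\]

Next we bound $\int W_1$. A segment contributes at most $\lambda_1$ to it, and contributes only if $x\geq b/G_1$. In that case $\ln(b'/b)\geq\ln(1+2/G_1)\geq\lambda_1$, because $G_1-G\leq e-1$ and $G$ is large. So an inner segment contributes at most $\ell$, and all other segments contribute $O(1)$ in total. By Lemma~\ref{lem:gain}, a wasteful inner segment thus contributes at most $\rho\ell$ to $\int(N+W+W_1)$.

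Let $\rho'\geq\rho$ be any number with $G\leq2\mu(\rho')$. By Lemma~\ref{lem:gain}, an efficient inner segment contributes at most $\rho'\ell$. Integrating~\eqref{eq:both} and using~\eqref{eq:total}, we obtain $m\rho'\geq s+\kappa f$. Since $\mu$ is continuous and $\kappa=1/(1+(e-1)\varphi)+O(1/\rho)$, this implies
\[
G\geq2\mu(\rho+\kappa\varphi)=2e\rho-e+\frac{2e\varphi}{1+(e-1)\varphi}+O(1/\rho).
\]
The function $\frac{2e\varphi}{1+(e-1)\varphi}-2\varphi$ is concave, and it exceeds $0.46$ at $\varphi=1/3$ and at $\varphi=1/2$. For large $\rho$ this contradicts the definition of $G$.
\end{proof}

\section{Conclusion}

We determined the deterministic competitive ratio of locating $k$ targets on $n$ rays with $m$ robots, up to an additive error $O(1/(1+\rho))$ with $\rho=(n-k+1)/m$. On large stars, two features of single-robot search do not carry over to several robots. Finding $k\geq2$ targets is strictly harder than finding one target on $n-k+1$ rays, and no single strategy is optimal for all $k$.

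When $\rho$ is bounded, our results fix the ratio only within an additive constant, and its exact value remains open for $m,k\geq2$ and $n>m$. We have also not determined the exact price of not knowing $k$. The strategy of Section~\ref{sec:optimal} relies on robots hearing of discoveries while they are away from the origin, and it would be interesting to know the optimal ratio when they can communicate only at the origin. Randomized strategies, and the weaker benchmark of~\cite{Kir,MOP}, are two further settings to consider with several robots and several targets.

\end{document}
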